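# Sharp dimension bounds for the exceptional set in data-driven stabilization using density functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density functions turn data-driven stabilization of polynomial systems into a sum of squares program, but the resulting controller may fail on a null set of initial states. We study how large this set can be for the program of Huang, Camlibel, Carloni and van Waarde, in state dimension $n\ge3$. Suppose that the plant remains compatible with the data and the prior knowledge under all relative perturbations of Frobenius norm at most $\kappa>0$. We prove that the initial states whose trajectories stay in a compact set away from the origin have Hausdorff dimension at most $n-\delta$, where $\delta\in(\kappa,1)$ solves $\delta^2=\kappa^2(1+(1-\delta)^2/(n-2))$. This bound is independent of the controller, the density and their degrees. It covers all nonconvergent trajectories if the origin is stable and the closed loop is regular at infinity. The bound cannot be improved: for one fixed data set from the plant $\dot x=u$, feasible solutions of the program come arbitrarily close to it. If a single off-diagonal entry of the input matrix is added to these data as prior knowledge, the supremum of the dimension jumps to $n$. Both constructions rest on an approximation theorem of Runge type for the feasible set of the program.

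## 1 Introduction

Noisy measurements rarely determine a dynamical system uniquely. Direct data-driven control therefore looks for one controller that works for every system compatible with the measurements [21]. For polynomial systems, such a controller can be computed with a common Lyapunov function [6] or with a common density function [3, 8]. The second option builds on the dual Lyapunov theorem of Rantzer [16], and has the advantage that the joint search for the density and the controller is convex [15].

The price of convexity is a weaker conclusion. The sum of squares (SOS) program of Huang, Camlibel, Carloni and van Waarde [8] guarantees convergence outside a set of Lebesgue measure zero. For this reason, [8] adds a second step that searches for a common Lyapunov function. If that search fails, the method gives no further information about the exceptional set.

In this paper, we ask how far the words "almost all" in the first step can be improved. The answer depends on the uncertainty left by the data. A density that works for a whole ellipsoid of systems controls the entire Jacobian of the weighted closed-loop vector field, whereas a density for one system only controls its trace. As a result, a design that tolerates more noise comes with a smaller bound on the dimension of its exceptional set. We measure the uncertainty by a margin $\kappa$, which plays the role of a noise-to-signal ratio.

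For $n\ge3$, we make three contributions.

1. We bound the Hausdorff dimension of the exceptional set in terms of $n$ and $\kappa$ alone (Theorem 3). For trajectories that stay in a compact set away from the origin, a positive margin is the only hypothesis. To cover all trajectories, we also assume stability of the origin and a condition at infinity.
2. For a data set from the plant $\dot x=u$, we show that the Jacobian inequality is the only restriction imposed by the program, up to approximation on compact sets that avoid the origin and have connected complement (Theorem 6).
3. We deduce that our main bound is optimal for every $n\ge 3$ and every $\kappa\in(0,1)$. We also show that prior knowledge of one parameter can rule out every uniform bound below $n$ (Theorem 7).

Section 2 states the problem and Section 3 relates it to the literature. Section 4 contains the results, which are illustrated in Section 5. The proofs are collected in Section 6, and Section 7 concludes.

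## 2 Notation and problem formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The standard basis vectors are $e_i$, and $\mathbb B(x,r)$ is an open ball. The Jacobian of $g$ is $Dg$. Lebesgue measure, Hausdorff measure and Hausdorff dimension are denoted by $|\cdot|$, $\mathcal H^d$ and $\dim$. A polynomial matrix is SOS if it equals $Q^\top Q$ for a polynomial matrix $Q$. The leading form of a polynomial is its homogeneous part of highest degree. The letter $C$ denotes positive constants that may change from line to line. Throughout, $n\ge3$.

### 2.2 Problem formulation

We work in the setting of [8]. The plant is
$$\dot x=A_{\rm true}F(x)+B_{\rm true}G(x)u+w,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,$$
where the polynomial vector $F$ and the polynomial matrix $G$ are known, and $F(0)=0$. The samples enter only through the equation
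$$\dot{\mathcal X}=\begin{bmatrix}A_{\rm true}&B_{\rm true}\end{bmatrix}\mathcal Z+\mathcal W,\qquad \|\mathcal W\|_F^2\le\Phi_{11}.$$
The columns of $\dot{\mathcal X}$, $\mathcal Z$ and $\mathcal W$ are the samples of $\dot x$, $(F(x),G(x)u)$ and $w$. As in [8], we assume that $\mathcal Z$ has full row rank. The entries of $[A_{\rm true}\ \ B_{\rm true}]$ indexed by a set $S$ are known in advance. Let $\Sigma$ consist of all $(A,B)$ that have these entries and satisfy $\|\dot{\mathcal X}-[A\ \ B]\mathcal Z\|_F^2\le\Phi_{11}$.

Collect the entries of $(A,B)$ in a vector $v$, and let $\mathcal J$ index the unknown ones. For $v$ consistent with the prior knowledge, completing the square gives
$$\Phi_{11}-\|\dot{\mathcal X}-[A\ \ B]\mathcal Z\|_F^2=r_0^2-(v-\hat v)_{\mathcal J}^\top\,\Xi\,(v-\hat v)_{\mathcal J},$$
with $\Xi>0$ and $r_0\ge0$. Thus $\Sigma$ is an ellipsoid with center $\hat v$.

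Given scalar polynomials $a,b$, a polynomial vector $c$ and $\alpha>0$, put
$$\rho=\frac{a}{b^\alpha},\qquad K=\frac ca,\qquad f=AF+BGK.$$
There is a polynomial vector $R$, independent of $v$, such that $b^{\alpha+1}\,\nabla\cdot(\rho f)=R^\top v$. The next definition describes the feasible set of the program in [8].

**Definition 1.** The tuple $(a,b,c,\beta,\alpha)$, with $\beta$ a polynomial, is a *certificate* if

- $b(x)>0$ and $\beta(x)>0$ for $x\neq0$;
- $\rho F/\|x\|$ and $\rho GK/\|x\|$ are integrable on $\{\|x\|\ge1\}$;
- $c(0)=0$, and $a-\epsilon$ is SOS for some $\epsilon>0$;
- the following matrix is SOS:
$$M=\begin{bmatrix}R^\top\hat v-\beta&r_0R_{\mathcal J}^\top\\ r_0R_{\mathcal J}&(R^\top\hat v)\,\Xi\end{bmatrix}.\tag{1}$$

**Theorem 1** ([8, Theorem 2]). *Given a certificate and $(A,B)\in\Sigma$, the solution of $\dot x=f(x)$ tends to zero for almost every initial state.*

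We also use the pointwise inequality behind this theorem. For $x\ne0$, a Schur complement in (1) gives $r_0\|\Xi^{-1/2}R_{\mathcal J}\|\le R^\top\hat v-\beta/2$. Hence
$$b^{\alpha+1}\,\nabla\cdot(\rho f)\ge\beta/2>0\qquad\text{for all }x\ne0\text{ and }(A,B)\in\Sigma.\tag{2}$$

Fix a certificate and $(A,B)\in\Sigma$. The *exceptional set* $\mathcal E$ consists of the initial states whose trajectories do not tend to zero, including those with finite escape time. Its subset $\mathcal E_c$ consists of the initial states whose forward trajectories lie in some compact subset of $\mathbb R^n\setminus\{0\}$.

**Definition 2.** The system $(A,B)$ has *margin* $\kappa>0$ if $((I+\Delta)A,(I+\Delta)B)\in\Sigma$ for all $\Delta\in\mathbb R^{n\times n}$ with $\|\Delta\|_F\le\kappa$.

We consider two problems.

**Problem 1 (Guarantee).** Find bounds on $\dim\mathcal E_c$ and $\dim\mathcal E$ that depend only on $n$ and the margin.

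**Problem 2 (Optimality).** Determine the largest dimension that certificates can approach, with and without prior knowledge.

## 3 Connection to previous work

The density theorems in [3, 8, 15, 16] conclude that $\mathcal E$ is a null set. Recent work on common densities for parameter-varying systems [20] and on almost global attractors [12] also gives almost-everywhere statements. Restrictions that a density or almost global stability places on equilibria are studied in [1, 14].

Dimension estimates are classical when the vector field is known. The theorem of Douady and Oesterlé [4], its weighted versions [11], and its formulation as a contraction property [22] concern compact invariant sets. Stable sets of chaotic saddles are related to escape rates and Lyapunov exponents in [9, 10], and rigorous bounds for hyperbolic sets are given in [17]. We borrow from these works the principle that codimension is controlled by the ratio of volume growth to stretching. Three issues prevent them from answering Problems 1 and 2.

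1. Their estimates depend on the vector field at hand. Here the controller ranges over rational functions of arbitrary degree, so no bound on its derivative is available in advance.
2. The set $\mathcal E$ need not be compact or hyperbolic, and it may contain degenerate equilibria. Once Lemma 2 below is known, [4] gives the bound of Theorem 3(ii) for compact invariant sets away from the origin. The optimal constant requires removing the stretching along the flow, also near equilibria.
3. An example must satisfy the global SOS constraint (1). It is not enough to exhibit a horseshoe of the right dimension.

## 4 Methodology

### 4.1 An inequality implied by the margin

For a certificate and $(A,B)\in\Sigma$, define on $\mathbb R^n\setminus\{0\}$
$$g=\rho f,\qquad X=Dg,\qquad \sigma=\operatorname{tr}X.$$
The field $g$ is smooth and has the same oriented orbits as $f$.

**Lemma 2.** *If a certificate exists and $(A,B)$ has margin $\kappa$, then $\kappa<1$ and*
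$$\sigma(x)>\kappa\|X(x)\|_F\qquad\text{for all }x\neq0.\tag{3}$$

**Proof.** The perturbed system has closed loop $(I+\Delta)f$. By (2), $\operatorname{tr}((I+\Delta)X)>0$ whenever $\|\Delta\|_F\le\kappa$. Minimizing over $\Delta$ gives (3). If $\kappa\ge1$, then $\Delta=-e_1e_1^\top$ is allowed. The corresponding closed loop has $\dot x_1=0$, which contradicts Theorem 1. $\square$

### 4.2 Dimension bounds

For $N\ge1$ and $\kappa\in(0,1)$, let $\delta_N(\kappa)$ be the unique solution in $(0,1)$ of
$$\delta^2=\kappa^2\Big(1+\frac{(1-\delta)^2}{N}\Big).\tag{4}$$
It is continuous in $\kappa$, and $\kappa<\delta_{N+1}(\kappa)<\delta_N(\kappa)<\kappa\sqrt{1+1/N}$.

**Definition 3.** The field $g$ is *decaying* if, for some $\nu>n-1$,
$$\|D^jg(x)\|=O(\|x\|^{-\nu-j})\quad\text{as }\|x\|\to\infty,\qquad j=0,1,2.$$
It is *regular* if, in addition, $X(x)x+\nu g(x)=o(\|x\|^{-\nu})$ and $\sigma(x)\ge\|x\|^{-\nu-1}/C$ for large $\|x\|$.

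The following theorem addresses Problem 1.

**Theorem 3.** *Consider a certificate and a system $(A,B)$ with margin $\kappa$.*

1. *(i) We have $\dim\mathcal E_c\le n-\delta_{n-2}(\kappa)$.*
2. *(ii) If the origin is Lyapunov stable and $g$ is decaying, then $\dim\mathcal E\le n-\delta_{n-1}(\kappa)<n-\kappa$.*
3. *(iii) If the origin is Lyapunov stable and $g$ is regular, then $\dim\mathcal E\le n-\delta_{n-2}(\kappa)$.*

The proof is in Section 6.2. The additional hypotheses in (ii) and (iii) follow from simple conditions on the ingredients of the program.

**Proposition 4.** *Consider a certificate and $(A,B)\in\Sigma$, and put $P=aAF+BGc$.*

1. *If the leading form of $b$ is positive definite, then $g$ is decaying. If also $\beta(x)\ge\|x\|^{\deg b+\deg P-1}/C$ for large $\|x\|$, then $g$ is regular.*
2. *If $S=\varnothing$, the pair $(A,B)$ is an interior point of $\Sigma$, and $\operatorname{rank}DF(0)=n$, then the origin is locally exponentially stable.*

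The rank condition holds whenever $x_1,\dots,x_n$ are among the entries of $F$. In terms of the data, we obtain the following statement.

**Corollary 5.** *Suppose that $S=\varnothing$, $\operatorname{rank}DF(0)=n$ and $\|\mathcal W\|_F^2<\Phi_{11}$. For every certificate in which $b$ has a positive definite leading form, the true closed loop satisfies*
$$\dim\mathcal E<n-\frac{\sqrt{\Phi_{11}}-\|\mathcal W\|_F}{\|\dot{\mathcal X}-\mathcal W\|_2}.$$

**Remark 1.** Suppose that $\|\mathcal W\|_F\le w_0$ is known, and that the program is solved with the inflated bound $\Phi_{11}=(w_0+\eta)^2$, where $\eta>0$. Under the hypotheses of Corollary 5, the codimension of $\mathcal E$ then exceeds the computable number $\eta/(\|\dot{\mathcal X}\|_2+w_0)$. No constraint has to be added to the program.

### 4.3 Realization of closed-loop dynamics

For $\kappa\in(0,1)$, consider the plant $\dot x=u$ with $m=n$, $F(x)=x$ and $G=I$, together with the *integrator data*
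$$\mathcal Z=I_{2n},\qquad \dot{\mathcal X}=[0\ \ I],\qquad\Phi_{11}=\kappa^2.\tag{5}$$
We allow $S$ to be any set of entries of $B$. Then $\Xi=I$, $r_0=\kappa$, and the center of $\Sigma$ is the true system $(0,I)$. If $S=\varnothing$, this system has margin $\kappa$. Define
$$\phi(X)=\operatorname{tr}X-\kappa\Big(\sum_{(i,j):\,B_{ij}\text{ unknown}}X_{ji}^2\Big)^{1/2}.$$
By (2), every certificate gives $\phi(Dg)>0$ for the true closed loop. Our second result is an approximate converse.

**Theorem 6.** *Consider the data (5). Let $\mathcal C\subset\mathbb R^n\setminus\{0\}$ be a nonempty compact set with connected complement in $\mathbb R^n$. Let $g_0$ be a smooth vector field near $\mathcal C$ with $\phi(Dg_0)>0$ on $\mathcal C$. Then $\mathcal C$ has a compact neighborhood $\mathcal O\subset\mathbb R^n\setminus\{0\}$ with the following property. For every $\eta>0$, there is a certificate with polynomial $K$ such that, for the true closed loop,*

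- *$\|g-g_0\|_{C^1(\mathcal O)}<\eta$;*
- *$g$ is regular, all forward trajectories are bounded, and $DK(0)$ is a negative multiple of $I$.*

### 4.4 Optimality and the effect of prior knowledge

Applying Theorem 6 to suitable horseshoes answers Problem 2.

**Theorem 7.** *Let $n\ge3$ and $\kappa\in(0,1)$. Consider the true closed loop for the data (5), and take suprema over all certificates.*

1. *If $S=\varnothing$, then $\sup\dim\mathcal E_c=n-\delta_{n-2}(\kappa)$.*
2. *If $S$ consists of one off-diagonal entry of $B$, then $\sup\dim\mathcal E_c=n$.*

*Both suprema are approached by certificates with polynomial $K$, regular $g$, and $DK(0)$ a negative multiple of $I$.*

Since $\mathcal E_c\subset\mathcal E$, parts (i) and (iii) of Theorem 3 are optimal. Since $\delta_N(\kappa)\to\kappa$ as $N\to\infty$, the number $\kappa$ is the best dimension-independent lower bound on the codimension in part (ii).

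**Remark 2.** Theorem 7 concerns the feasible set of the program with unrestricted degrees. It does not predict which feasible point a numerical solver returns.

## 5 Illustrative examples

**Example 1.** Take $n=3$ and $\Phi_{11}=1/5$ in (5). Equation (4) gives $\delta_1(1/\sqrt5)=1/2$. Without prior knowledge, the supremum of $\dim\mathcal E_c$ is therefore exactly $5/2$. After adding the correct information that $B_{32}=0$, it is $3$. Prior knowledge enlarges the feasible set, and the new feasible points can have larger exceptional sets.

**Example 2.** The integrator also admits globally stabilizing controllers. We now show that an exceptional set of nearly maximal dimension can be forced by the plant itself.

Fix $\kappa\in(0,1)$ and $\eta>0$. Choose $\kappa'\in(\kappa,1)$ close to $\kappa$. By Theorem 7, the data (5) with parameter $\kappa'$ and $S=\varnothing$ have a certificate $(a,b,c,\beta,\alpha)$ with a polynomial controller $K_0$, invertible $DK_0(0)$, a locally exponentially stable origin, and
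$$\dim\mathcal E_c>n-\delta_{n-2}(\kappa)-\eta.$$
Consider the single-input plant
$$\dot x=(1+u)K_0(x),$$
with $F=G=K_0$, $A_{\rm true}=B_{\rm true}=I$ and $S=\varnothing$. For small $\tau>0$, there are states $x^i$ with $K_0(x^i)=\tau e_i$, $i=1,\dots,n$. Define $u_0>0$ by $\kappa^2(1+u_0^2)=\kappa'^2$. Sample each $x^i$ with the inputs $\pm u_0$ and zero noise, and set $\Phi_{11}=2\tau^2\kappa'^2$. Then
$$\Sigma=\{(A,B):\|A-I\|_F^2+u_0^2\|B-I\|_F^2\le\kappa'^2\},$$
so the true system has margin $\kappa$.

The tuple $(a,b,0,\beta,\alpha)$ is a certificate for these data. Indeed, $aF=c$, and congruence by $\operatorname{diag}(1,\Xi^{-1/2})$ turns (1) into a block diagonal matrix. Its two blocks are principal submatrices of the SOS matrix for the integrator. The closed loop is again $\dot x=K_0(x)$.

Every locally integrable input merely moves the state along an orbit of $K_0$. An orbit through a point of $\mathcal E_c$ does not meet the basin of the origin, which is a neighborhood of zero. Hence no input steers any point of $\mathcal E_c$ to the origin. In particular, the first step of [8] can be feasible with any margin below one, while the second step fails for every controller, even with exact knowledge of the plant.

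**Example 3.** The connectedness hypothesis in Theorem 6 cannot be dropped. Let $\mathcal C$ be the unit sphere and $g_0(x)=x$, so that $\phi(Dg_0)>0$. Every field close to $g_0$ points outward on $\mathcal C$. No trajectory that starts outside the sphere then converges to zero, so Theorem 1 excludes a certificate.

## 6 Proofs

### 6.1 Two auxiliary lemmas

The first lemma converts (3) into bounds on stretching.

**Lemma 8.** *Let $\kappa\in(0,1)$, and let $X\in\mathbb R^{n\times n}$ satisfy $\sigma:=\operatorname{tr}X\ge\kappa\|X\|_F$. Put $\delta=\delta_{n-2}(\kappa)$ and $p=(1-\delta)/(n-1-\delta)$. For all unit vectors $e,z$, the following hold.*

- *(a) $e^\top Xe\le\sigma/\delta_{n-1}(\kappa)$.*
- *(b) If $X$ is singular, then $e^\top Xe\le\sigma/\delta$.*
- *(c) With $l=(X+X^\top)z-(1-p)(z^\top Xz)z$, we have*
$$e^\top(X-zl^\top)e+p\,z^\top Xz\le\sigma/\delta.$$

**Proof.** For $N\in\{n-2,n-1\}$, write $d=\delta_N(\kappa)$ and $s=(1-d)/N\in(0,1)$. By (4), $1+Ns^2=d^2/\kappa^2$. If $\|H\|_F^2\le1+Ns^2$, then the Cauchy–Schwarz inequality and $Ns+d=1$ give
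$$\langle H+sI,X\rangle\le\Big(\frac{1+Ns^2}{d}+s\Big)\sigma=\frac{1+s}{d}\,\sigma.\tag{6}$$
Let $H_0=(1+s)ee^\top-sI$, so that $\|H_0\|_F^2=1+(n-1)s^2$. Taking $N=n-1$ and $H=H_0$ proves (a).

Now let $N=n-2$, so that $p=s/(1+s)$. For (b), choose a unit vector $z_0\in\ker X$ and put $H=H_0(I-z_0z_0^\top)$. Then $\langle H,X\rangle=\langle H_0,X\rangle$. Also $\|H\|_F^2=\|H_0\|_F^2-\|H_0z_0\|^2\le1+Ns^2$, so (6) applies.

For (c), first suppose that $e\perp z$. Taking $H=H_0+szz^\top$ in (6) gives $e^\top Xe+p\,z^\top Xz\le\sigma/\delta$. For general $e$, let $e_\perp=e-(z^\top e)z$. The left-hand side of (c) expands to
$$e_\perp^\top Xe_\perp+p\|e_\perp\|^2z^\top Xz\le\|e_\perp\|^2\sigma/\delta.\qquad\square$$

The second lemma is a covering estimate that does not require compactness. Its weight $\omega$ plays the role of the auxiliary functions in [11], while the vector $k$ discards stretching along the flow. The last step of the proof is the standard boxing argument, which goes back to [7].

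**Lemma 9.** *Let $g$ be smooth on $\mathbb R^n\setminus\{0\}$, with $X=Dg$ and $\sigma=\operatorname{tr}X>0$. Let $\mathcal D$ be $\{r_1\le\|x\|\le r_2\}$ or $\{\|x\|\ge r_1\}$, where $r_1>0$. Assume that no forward trajectory of $h=g/\sigma$ that stays in $\mathcal D$ has finite escape time.*

*Let $Z$ be a finite set of zeros of $g$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth and zero outside $\mathcal D$, with $\nabla\chi$ supported in a compact subset of $\mathcal D\setminus Z$. Suppose that $d\in(0,1)$, a positive $C^1$ function $\omega$ and a continuous vector field $k$ satisfy, on $\mathcal D\setminus Z$,*
$$e^\top(X-gk^\top)e+g^\top\nabla\log\omega\le\sigma/d\quad\text{for all unit }e,\tag{7}$$
$$\int_{\mathcal D\setminus Z}\Big(\sigma+\frac{\sigma\|k\|+\|\nabla\sigma\|}{\omega}\Big)dx<\infty.\tag{8}$$
*Then the set $E$ of points whose forward orbits stay in $\{\chi=1\}$ has dimension at most $n-d$.*

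**Proof.** Fix $x_0\in E\setminus Z$ and a ball $\mathbb B=\mathbb B(x_0,2r)$ whose closure lies in $\mathcal D\setminus Z$. By countable stability of dimension, it suffices to prove that $\mathcal H^{n-d}(E\cap\mathbb B(x_0,r))<\infty$. The constants below do not depend on the horizon $\tau$.

*Step 1: volume.* Let $\psi_t$ be the flow of $h$. Since $\nabla\cdot(\sigma h)=\sigma$, Liouville's formula gives $\sigma(\psi_tx)\det D\psi_t(x)=\mathrm e^t\sigma(x)$. Let $U_\tau$ be the open set of $x\in\mathbb B$ for which $\psi_tx$ exists and $\chi(\psi_tx)>0$ for all $t\in[0,\tau]$. The map $\psi_t$ is injective, and $\sigma$ is bounded away from zero on $\mathbb B$. Hence, for every Borel function $\Theta\ge0$ and $t\le\tau$,
$$\int_{U_\tau}\Theta(\psi_tx)\,dx\le C\mathrm e^{-t}\int_{\mathcal D}\Theta\sigma\,dx.\tag{9}$$
In particular, $|U_\tau|\le C\mathrm e^{-\tau}$.

*Step 2: gradient.* Define $\varphi(x)=\min_{0\le t\le\tau}\chi(\psi_tx)$ on $U_\tau$, and $\varphi=0$ elsewhere in $\mathbb B$. This function is locally Lipschitz on $U_\tau$ and equals one on $E\cap\mathbb B$. It is also continuous on $\mathbb B$. Indeed, if $x\notin U_\tau$, the assumption on escape times gives $t_0\le\tau$ with $\chi(\psi_{t_0}x)=0$, and $0\le\varphi\le\chi\circ\psi_{t_0}$ near $x$.

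Take $x\in U_\tau$ and a unit vector $\xi$. The trajectory of $x$ avoids $Z$. Along it, solve
$$\dot\zeta=\sigma^{-1}(X-gk^\top)\zeta,\qquad\zeta(0)=\xi.$$
By (7), the derivative of $\log(\omega\|\zeta\|)$ is at most $1/d$. Thus $\|\zeta(t)\|\le C\mathrm e^{t/d}/\omega(\psi_tx)$. Since $Dh=(X-h\nabla\sigma^\top)/\sigma$, substitution into the variational equation verifies that
$$D\psi_t(x)\xi=\zeta(t)+h(\psi_tx)\int_0^t(k-\nabla\log\sigma)^\top\zeta\,dt'.$$
If $\varphi$ is differentiable at $x$ and $t_*$ attains the minimum, then $\nabla\varphi(x)=\nabla(\chi\circ\psi_{t_*})(x)$. This is because $\chi\circ\psi_{t_*}-\varphi$ has a local minimum at $x$. Both $h$ and $1/\omega$ are bounded on the support of $\nabla\chi$. With $\Theta=(\|k\|+\|\nabla\log\sigma\|)/\omega$, we obtain
$$\|\nabla\varphi(x)\|\le C\mathrm e^{\tau/d}+C\int_0^\tau\mathrm e^{t/d}\,\Theta(\psi_tx)\,dt.$$
Now (8), (9) and $d<1$ give
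$$\int_{U_\tau}\|\nabla\varphi\|\,dx\le C\mathrm e^{\tau(1/d-1)}.$$

*Step 3: covering.* We use the coarea formula, the relative isoperimetric inequality and Vitali's covering theorem [5]. Apply the first to the locally Lipschitz function $\max(\varphi,1/2)$. It gives a level $\theta\in(1/2,1)$ such that the open set $\Omega=\{\varphi>\theta\}$ satisfies
$$E\cap\mathbb B\subset\Omega,\qquad|\Omega|\le C\mathrm e^{-\tau},\qquad\operatorname{Per}(\Omega;\mathbb B)\le C\mathrm e^{\tau(1/d-1)}.$$
Let $\tau$ be large. By continuity, each $x\in E\cap\mathbb B(x_0,r)$ has a radius $r_x<r$ such that $\Omega$ fills exactly half of $\mathbb B(x,r_x)$. The relative isoperimetric inequality gives $r_x^{n-1}\le C\operatorname{Per}(\Omega;\mathbb B(x,r_x))$.

Choose disjoint balls of this family, with radii $r_i$, whose fivefold enlargements cover $E\cap\mathbb B(x_0,r)$. Then $\sum r_i^n\le C\mathrm e^{-\tau}$ and $\sum r_i^{n-1}\le C\mathrm e^{\tau(1/d-1)}$. By Hölder's inequality,
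$$\sum r_i^{n-d}\le\Big(\sum r_i^n\Big)^{1-d}\Big(\sum r_i^{n-1}\Big)^d\le C.$$
The radii tend uniformly to zero as $\tau\to\infty$, which completes the proof. $\square$

### 6.2 Proof of Theorem 3

The fields $f$ and $h=g/\sigma$ have the same oriented orbits away from zero. For (i), take $\mathcal D=\{1/(2j)\le\|x\|\le2j\}$ and a cutoff $\chi$ equal to one on $\{1/j\le\|x\|\le j\}$. For (ii) and (iii), drop the upper bounds on $\|x\|$. Under Lyapunov stability, a nonconvergent trajectory stays a positive distance from zero. In each case, it is therefore enough to bound the set $E$ of Lemma 9 for all large integers $j$.

The assumption on escape times is automatic for compact $\mathcal D$. In the other cases, (3) gives $\|g(\psi_tx)\|\ge\mathrm e^{-t/\kappa}\|g(x)\|$. Since $g\to0$ at infinity, finite escape is impossible.

*Part (ii).* Take $Z=\varnothing$, $k=0$, $\omega=1$ and $d=\delta_{n-1}(\kappa)$. Lemma 8(a) gives (7), and decay gives (8).

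*Parts (i) and (iii).* Let $\delta$ and $p$ be as in Lemma 8, and fix $0<d<d'<\delta$. Let $Z$ be the set of zeros of $g$ at which $X$ is invertible. These are isolated points of the real algebraic set $\{aAF+BGc=0\}$, so $Z$ is finite [2]. Take $j$ so large that $\chi=1$ near $Z$.

Choose a smooth $\vartheta\ge0$ that vanishes near $Z$ and is positive at all other zeros of $g$. In case (iii), also require $\vartheta=\|x\|^{-\nu}$ for large $\|x\|$. In both cases, $\|\nabla\vartheta\|\le C\sigma$ on $\mathcal D$.

We claim that
$$\vartheta\le C\|g\|\quad\text{on }\mathcal D_0:=\Big\{x\in\mathcal D:\max_{\|e\|=1}e^\top Xe\ge\sigma/d'\Big\}.\tag{10}$$
By Lemma 8(b), every zero of $g$ in the closed set $\mathcal D_0$ belongs to $Z$. This proves (10) on bounded sets. For the unbounded part in case (iii), consider the matrices $Y$ with
$$\operatorname{tr}Y=1\ge\kappa\|Y\|_F,\qquad \max_{\|e\|=1}e^\top Ye\ge1/d'.$$
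They form a compact set of invertible matrices, again by Lemma 8(b). Hence $\|Xx\|\ge\sigma\|x\|/C\ge\|x\|^{-\nu}/C$ for large $x\in\mathcal D_0$. The relation $Xx+\nu g=o(\|x\|^{-\nu})$ now proves (10).

For $\varepsilon\in(0,1)$, define on $\mathcal D\setminus Z$
$$\Lambda=\|g\|^2+\varepsilon^2\vartheta^2>0,\qquad\mu=\frac{\|g\|^2}{\Lambda},\qquad\omega=\Lambda^{p/2},\qquad k=\frac{\|g\|}{\Lambda}\,l.$$
Here $l$ is the vector of Lemma 8(c) with $z=g/\|g\|$, and $k=0$ where $g=0$. Since $\|l\|\le3\|X\|_F$, the field $k$ is continuous. Direct computation gives
$$gk^\top=\mu\,zl^\top,\qquad g^\top\nabla\log\omega\le p\mu\,z^\top Xz+\varepsilon\|\nabla\vartheta\|,$$
where terms containing $\mu$ are zero if $g=0$. By Lemma 8(c), the left-hand side of (7) is at most
$$\mu\,\sigma/\delta+(1-\mu)\,e^\top Xe+C\varepsilon\sigma.$$
Outside $\mathcal D_0$, this is at most $(1/d'+C\varepsilon)\sigma$. On $\mathcal D_0$, we have $1-\mu\le C\varepsilon^2$ by (10), and $e^\top Xe\le\sigma/\kappa$ by (3). These constants do not depend on $\varepsilon$, so (7) holds for small $\varepsilon$. Fix such an $\varepsilon$.

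It remains to check (8). Near $x_*\in Z$, we have $\vartheta=0$ and $\|g\|\ge\|x-x_*\|/C$. The integrand is thus $O(\|x-x_*\|^{-1-p})$, which is integrable. At infinity in case (iii),
$$\|k\|\le\frac{\|l\|}{2\varepsilon\vartheta}=O(\|x\|^{-1}),\qquad\omega\ge(\varepsilon\vartheta)^p.$$
The integrand is therefore $O(\|x\|^{-\nu-1}+\|x\|^{-2-\nu(1-p)})$. It is integrable because $\nu>n-1$ and
$$\nu(1-p)=\frac{\nu(n-2)}{n-1-\delta}>n-2.$$
Lemma 9 gives $\dim E\le n-d$. Letting $d\uparrow\delta$ completes the proof. $\square$

### 6.3 Proofs of Proposition 4 and Corollary 5

For the first part of the proposition, write $g=P/b^\alpha$, where $P\ne0$ by (2). Put $\nu=\alpha\deg b-\deg P$. As $\lambda\to\infty$, the fields $\lambda^\nu g(\lambda x)$ converge to a nonzero field homogeneous of degree $-\nu$. The convergence holds with all derivatives on compact subsets of $\mathbb R^n\setminus\{0\}$. This gives the derivative bounds in Definition 3, and Euler's identity gives $Xx+\nu g=o(\|x\|^{-\nu})$. Integrability of $g/\|x\|$ forces $\nu>n-1$. Under the additional hypothesis on $\beta$, the lower bound on $\sigma$ follows from (2).

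For the second part, choose $A_0$ with $A_0DF(0)=I$. For small $\eta>0$, the system $(A+\eta A_0,B)$ lies in $\Sigma$, and its closed-loop Jacobian at zero is $Df(0)+\eta I$. If $Df(0)$ is not Hurwitz, this matrix has an eigenvalue with positive real part. By the center-stable manifold theorem [18, Theorem III.7], all trajectories of the perturbed system that converge to zero eventually lie in one $C^1$ submanifold of dimension less than $n$. Their initial states form a null set, contradicting Theorem 1. (For related arguments about a single system, see [14].)

For the corollary, let $\kappa$ be the quotient in its statement. Its denominator is nonzero, since otherwise $(0,0)\in\Sigma$, contrary to (2). The system $(I+\Delta)[A_{\rm true}\ \ B_{\rm true}]$ has residual $\mathcal W-\Delta(\dot{\mathcal X}-\mathcal W)$. For $\|\Delta\|_F\le\kappa$, this residual has Frobenius norm at most $\sqrt{\Phi_{11}}$. The true system thus has margin $\kappa$, and it is an interior point of $\Sigma$. Proposition 4 and Theorem 3(ii) apply. $\square$

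### 6.4 Proof of Theorem 6

The function $\phi$ is continuous, superadditive and positively homogeneous. Moreover, $\phi(X)\ge\operatorname{tr}X-\kappa\|X\|_F$. In particular,
$$\phi(t\,ee^\top-I)\ge(1-\kappa)t-2n\qquad\text{for }t\ge0,\ \|e\|=1.\tag{11}$$

If $(a,b,c,\beta,\alpha)$ is a certificate for (5), then so is
$$\big(a(x/r)/r,\ b(x/r),\ c(x/r),\ \beta(x/r)/r,\ \alpha\big),\qquad r>0,$$
and its field is $g(x/r)$. We may therefore assume that $\mathcal C\subset\{\|x\|>3\}$. After multiplication by a cutoff, we may also assume that $g_0$ is smooth and compactly supported on $\mathbb R^n$.

*Step 1: extension.* We use a chain of balls, as in the classical proofs of Runge's theorem and of the strong maximum principle. Call a smooth field $h$ *admissible* if it has compact support disjoint from $\mathcal C$ and $\phi(Dh)\ge0$ on $\{\|x\|\ge1\}$. Let $U$ be the set of points at which $\phi(Dh)>0$ for some admissible $h$. This is an open subset of $\mathbb R^n\setminus\mathcal C$. It contains the open unit ball, because all fields supported there are admissible.

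We show that $U$ is closed in $\mathbb R^n\setminus\mathcal C$. Let $x\in\overline U\setminus\mathcal C$ with $\|x\|\ge1$, and put $r=\operatorname{dist}(x,\mathcal C)/2$. Choose $y\in U$ with $0<\|x-y\|<r$. There are an admissible $h$ and $r'\in(0,\|x-y\|)$ such that $\phi(Dh)>0$ on $\overline{\mathbb B}(y,r')$. Define
$$h_1(z)=-\exp\Big(\frac{-\lambda}{r^2-\|z-y\|^2}\Big)(z-y)$$
on $\mathbb B(y,r)$, and extend it by zero. For $r'\le\|z-y\|<r$, its Jacobian is a positive multiple of $t\,ee^\top-I$, with $e$ a unit vector and $t\ge2\lambda r'^2/r^4$. By (11), $\phi(Dh_1)>0$ on this annulus for large $\lambda$. For large $\lambda'$, the field $h_1+\lambda'h$ is then admissible and shows that $x\in U$.

By connectedness, $U=\mathbb R^n\setminus\mathcal C$. The compact set $\operatorname{supp}g_0\cap\{\phi(Dg_0)\le0\}$ is disjoint from $\mathcal C$. Hence some finite sum $h$ of admissible fields has $\phi(Dh)>0$ at all points of this set with $\|x\|\ge1$. Adding a large multiple of $h$ to $g_0$ gives a smooth, compactly supported field $g_1$ with
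$$\phi(Dg_1)\ge0\quad\text{on }\{\|x\|\ge1\}.$$
It agrees with the original $g_0$ on a compact neighborhood $\mathcal O\subset\{\|x\|\ge3\}$ of $\mathcal C$.

*Step 2: rational approximation.* Fix an integer $\gamma$ with $2\gamma(1-\kappa)\ge2n+1$. By (11),
$$\phi\big(D(-x\|x\|^{-2\gamma})\big)\ge\|x\|^{-2\gamma}.$$
Let $\iota(x)=x/\|x\|^2$. The map $\xi\mapsto\|\xi\|^{-2\gamma}g_1(\iota(\xi))$ vanishes near zero, so it extends smoothly to the closed unit ball. Approximate it there in $C^1$, with error $\varepsilon'$, by a polynomial vector $Q$. Put
$$g_2(x)=\|x\|^{-2\gamma}\big(Q(\iota(x))-\varepsilon x\big).$$
For $\|x\|\ge1$, the difference $\|x\|^{-2\gamma}Q(\iota(x))-g_1(x)$ and its Jacobian are bounded by $C\varepsilon'\|x\|^{-2\gamma}$. Choosing first $\varepsilon>0$ and then $\varepsilon'$ small, we obtain
$$\phi(Dg_2)\ge0\ \text{ on }\{\|x\|\ge1\},\qquad\|g_2-g_0\|_{C^1(\mathcal O)}<\eta/2.$$

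Choose an integer $\alpha_0\ge\gamma$ for which $\|x\|^{2\alpha_0}g_2$ is polynomial. For integers $\alpha\ge\alpha_0+2$, define
$$g=g_2-4^\alpha x\|x\|^{-2\alpha},\qquad K=\|x\|^{2\alpha}g.$$
Then $K$ is polynomial, $K(0)=0$ and $DK(0)=-4^\alpha I$. For large $\alpha$, we have $\|g-g_0\|_{C^1(\mathcal O)}<\eta$. The field $g$ equals $-\varepsilon x\|x\|^{-2\gamma}$ plus finitely many homogeneous terms of lower degree. It is therefore regular with $\nu=2\gamma-1$, and it points inward on all large spheres.

*Step 3: positivity of (1).* Start with $a=1$, $b=\beta=\|x\|^2$ and $c=K$. The integrability conditions hold because $2\alpha>2\gamma>n$. We have $R^\top v=\operatorname{tr}(AR_1+BR_2)$, where
$$R_1=\|x\|^2I-2\alpha xx^\top,\qquad R_2=\|x\|^{2\alpha+2}Dg_2-4^\alpha R_1.$$
On the unit ball, the first term of $R_2$ is bounded by $C\|x\|^4$, with $C$ independent of $\alpha$. Outside this ball, $\phi$ is nonnegative on that term. Also, (11) gives $\phi(-R_1)\ge\|x\|^2$. Hence $\phi(R_2)\ge(4^\alpha-C)\|x\|^2$ everywhere. Since $\|R_1\|_F\le(2\alpha+n)\|x\|^2$, we obtain for large $\alpha$
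$$M(x)\ge\big(\phi(R_2)-\|R_1\|_F-\|x\|^2\big)I\ge\|x\|^2I.\tag{12}$$

The matrix $M$ has no terms of degree below two. Let $M_2$ be its quadratic part. Write a test vector as $y=(y_0,Y_1,Y_2)$, where $Y_1,Y_2$ are square matrices and $Y_2$ vanishes at the known entries of $B$. As $\alpha\to\infty$, the form $y^\top M_2(x)y/(2\alpha4^\alpha)$ converges coefficientwise to $\|x\|^2\|y\|^2+2\kappa y_0\,x^\top Y_2x$. This limit equals
$$(1-\kappa)\|x\|^2\|y\|^2+\kappa\|y_0x+Y_2x\|^2+\kappa\|x\|^2\|Y_1\|_F^2+\kappa\big(\|x\|^2\|Y_2\|_F^2-\|Y_2x\|^2\big).$$
The last term is SOS by Lagrange's identity. The limit thus has a positive definite Gram matrix with respect to $x\otimes y$. This property is open, because the linear map from symmetric matrices to biquadratic forms is surjective. Fix $\alpha$ large enough for it to hold, together with the preceding requirements.

Every monomial of degree at least three is divisible by some $x_ix_j$. We can therefore write
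$$M(x)=(x\otimes I)^\top\Gamma_0(x)(x\otimes I),$$
with $\Gamma_0$ a symmetric polynomial matrix and $\Gamma_0(0)>0$.

*Step 4: the SOS constraint.* Let $\pi=\lambda(1+\|x\|^2)^j$ and $\Gamma_1=\Gamma_0+\pi\,(I\otimes M)$. By (12) and $\Gamma_0(0)>0$, the matrix $\Gamma_1(x)$ is positive definite for all $x$ if $j$ and $\lambda$ are large. Moreover,
$$(x\otimes I)^\top\Gamma_1(x\otimes I)=(1+\pi\|x\|^2)M.$$
Symmetric Gaussian elimination gives $\Gamma_1=\sum_i\ell_i\ell_i^\top/p_i$. Here the $\ell_i$ are polynomial vectors, and the $p_i$ are products of leading principal minors, hence positive everywhere.

The Krivine–Stengle Positivstellensatz [2, Section 4.4] implies that an everywhere positive polynomial $p_i$ satisfies $p_i\varsigma_i=q_i$, with $\varsigma_i$ and $q_i-1$ both SOS. Put $q=(1+\pi\|x\|^2)\prod_iq_i$. Then $q-1$ and $qM$ are SOS. Finally, take
$$a=q^\alpha,\qquad b=q\|x\|^2,\qquad c=q^\alpha K,\qquad\beta=q^{\alpha+1}\|x\|^2.$$
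This leaves $\rho$ and $K$ unchanged and replaces $M$ by $q^{\alpha+1}M$, which is SOS. Since $a-1$ is also SOS, we have a certificate. $\square$

### 6.5 Proof of Theorem 7

We construct a suspended horseshoe in the sense of Smale [19]. Its pieces are rearranged by translations, so the rearrangement adds nothing to the transverse Jacobian on the pieces. Theorem 6 then handles the space between them.

**Lemma 10.** *Let $N=n-2$, and let $s_1,\dots,s_N>0$ have sum $s_*<1$. Put $H=\operatorname{diag}(1,-s_1,\dots,-s_N)$. Suppose that $\phi(\operatorname{diag}(0,JHJ^{-1}))\ge0$ for some invertible $J$. Then certificates supplied by Theorem 6 satisfy $\sup\dim\mathcal E_c\ge n-1+s_*$.*

**Proof.** *Step 1: a closed curve.* Choose a smooth simple closed curve $\Gamma:\mathbb R/\mathbb Z\to\mathbb R^n\setminus\{0\}$ of unit speed, in a plane parallel to $\operatorname{span}(e_1,e_2)$. Require that $\Gamma'=e_1$ on some interval. Let $V(\theta)$ be the rotation in the first two coordinates with $V(\theta)e_1=\Gamma'(\theta)$. Choose a smooth $\varpi\ge0$ of integral one, supported where $V=I$. Fix $\mu$ such that
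$$\mu\big(n-1-\sqrt{n-1}\big)>\max_\theta\|V'(\theta)\|_F.\tag{13}$$
For large $\lambda$, put
$$\mathcal L(\theta)=\lambda\varpi(\theta)H+\mu I,\qquad Y(\theta)=\exp\int_0^\theta\mathcal L(t)\,dt.$$
Then $Y(1)=\operatorname{diag}(\Lambda_0,\Lambda_1^{-1},\dots,\Lambda_N^{-1})$, where $\Lambda_0=\mathrm e^{\lambda+\mu}$ and $\Lambda_j=\mathrm e^{\lambda s_j-\mu}$ for $j\ge1$. Define
$$L=\prod_{j=1}^N\lfloor\Lambda_j/3\rfloor,\qquad d_\lambda=\frac{\log L}{\log(2\Lambda_0)}.$$
As $\lambda\to\infty$, we have $d_\lambda\to s_*$ and $L/\Lambda_0\to0$.

*Step 2: moving boxes.* For large $\lambda$, choose $u_1,\dots,u_L\in[-1/2,1/2]$ at mutual distances greater than $4/\Lambda_0$. Let $w_1,\dots,w_L\in[-1/2,1/2]^N$ be the points of a grid with spacing $3/\Lambda_j$ in direction $j$. Put
$$\mathcal Q=[-1,1]^{N+1},\qquad\mathcal Q_0=[-2/\Lambda_0,2/\Lambda_0]\times[-1,1]^N,\qquad\mathcal Q_i=(u_i,0)+\mathcal Q_0.$$
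The sets $\mathcal Q_1,\dots,\mathcal Q_L$ are disjoint slabs in $\mathcal Q$.

Choose smooth paths $z_i:[0,1]\to\mathbb R^{N+1}$ from $(u_i,0)$ to $Y(1)^{-1}(0,w_i)$, constant near both ends. During the first half of the interval, change only the last $N$ coordinates. During the second half, change only the first coordinate. The boxes $z_i(\theta)+\mathcal Q_0$ remain disjoint: they are separated by the first coordinate in the first half, and by one of the other coordinates in the second half. Hence the compact tubes
$$\mathcal T_i=\{(\theta,Y(\theta)(z_i(\theta)+y)):\theta\in[0,1],\ y\in\mathcal Q_0\}$$
are disjoint in $[0,1]\times\mathbb R^{N+1}$. Let $\chi_i$ be smooth, equal to one near $\mathcal T_i$ and zero near the other tubes. Consider
$$\dot\theta=1,\qquad\dot y=\mathcal L(\theta)y+\sum_i\chi_i(\theta,y)Y(\theta)z_i'(\theta).\tag{14}$$
This is a smooth system on $(\mathbb R/\mathbb Z)\times\mathbb R^{N+1}$. On the tubes, the derivative of its second component with respect to $y$ is $\mathcal L(\theta)$. A trajectory starting in $\{0\}\times\mathcal Q_i$ follows $\mathcal T_i$, with return map
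$$y\mapsto(0,w_i)+Y(1)\big(y-(u_i,0)\big).\tag{15}$$

*Step 3: embedding.* Take a closed ball $\mathcal B\subset\mathbb R^{N+1}$ whose interior contains $\mathcal Q$ and all cross-sections of the tubes. For small $\varepsilon$, the map
$$\Psi(\theta,y)=\Gamma(\theta)+\varepsilon V(\theta)(0,Jy)$$
embeds $(\mathbb R/\mathbb Z)\times\mathcal B$ as a solid torus that avoids the origin and has connected complement. Let $g_0$ be the image of the field (14), and let $\mathcal C$ be the image of the tubes. Differentiating $g_0\circ\Psi=\partial_\theta\Psi+\varepsilon V(0,J\dot y)$ gives, uniformly on $\mathcal C$ and for fixed $\lambda$,
$$Dg_0=V'V^\top+V\operatorname{diag}(0,J\mathcal LJ^{-1})V^\top+O(\varepsilon).$$
The matrix $V'V^\top$ is skew-symmetric, and $V=I$ wherever $\varpi\ne0$. By superadditivity,
$$\phi(Dg_0)\ge-\|V'\|_F+\mu\big(n-1-\sqrt{n-1}\big)+\lambda\varpi\,\phi\big(\operatorname{diag}(0,JHJ^{-1})\big)-C\varepsilon.$$
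By (13), this is positive for small $\varepsilon$, which we now fix.

The complement of $\mathcal C$ is connected. Indeed, for $0<\theta<1$, its cross-section in the torus is a ball of dimension $n-1\ge2$ with finitely many disjoint interior boxes removed. This set is connected and contains the boundary of the ball. Points of the complement with $\theta=0$ can be joined to nearby cross-sections, since the complement is open. Theorem 6 therefore applies.

*Step 4: dimension.* Let $g$ be given by Theorem 6, with a sufficiently small approximation error. Its trajectories from $\Psi(\{0\}\times\mathcal Q_i)$ stay in $\mathcal O$ for one turn, and its return map $\Pi$ is $C^1$-close to (15) on each $\mathcal Q_i$. We may thus assume that:

- $\Pi$ has Lipschitz constant at most $2\Lambda_0$ on each $\mathcal Q_i$;
- $\Pi(\mathcal Q_i)\subset\mathbb R\times[-1,1]^N$;
- the two faces of $\mathcal Q_i$ normal to the first axis are mapped into $\{y_1<-1\}$ and $\{y_1>1\}$, respectively.

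Let $E_0$ be the compact set of points whose iterates all lie in $\bigcup_{i\ge1}\mathcal Q_i$. Call a path in $\mathcal Q$ *crossing* if it joins the faces $y_1=\pm1$. For each $i$, every crossing path has a subpath in $\mathcal Q_i$ whose image under $\Pi$ is crossing. By nested compact intervals, every segment $I_w=[-1,1]\times\{w\}$ with $w\in[-1,1]^N$ contains a point of $E_0$ with any prescribed itinerary $(i_0,i_1,\dots)$.

Map each point of $E_0$ to $\sum_{j\ge0}(i_j-1)L^{-j-1}$. If the itineraries of $y$ and $y'$ first differ at index $j$, their images differ by at most $L^{-j}$. On the other hand, $\|y-y'\|\ge(2\Lambda_0)^{-j}/C$, because the slabs are a positive distance apart. The map is therefore Hölder continuous with exponent $d_\lambda$. It sends each $E_0\cap I_w$ onto $[0,1]$, so $\mathcal H^{d_\lambda}(E_0\cap I_w)\ge1/C$ uniformly in $w$.

We use the slicing inequality [13, Theorem 7.7]: if $E\subset\mathbb R^n$, $0\le d\le1$ and $\pi:E\to\mathbb R^{n-1}$ is Lipschitz, then
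$$\int^*\mathcal H^{d}(E\cap\pi^{-1}(z))\,dz\le C\,\mathcal H^{n-1+d}(E).$$
Apply it to $E_0\times[0,t_0]$ and the projection that forgets $y_1$. This set has dimension at least $n-1+d_\lambda$. For small $t_0>0$, the flow of $g$ from the transverse section $\theta=0$ embeds it in $\mathbb R^n$ by a bi-Lipschitz map. Forward orbits from the image stay in $\mathcal O$, so the image lies in $\mathcal E_c$. Letting $\lambda\to\infty$ proves the lemma. $\square$

We now prove Theorem 7. For $S=\varnothing$, the upper bound is Theorem 3(i). For the lower bound, let $\delta=\delta_{n-2}(\kappa)$, $s_j=(1-\delta)/(n-2)$ and $J=I$. Equation (4) says that $\phi(\operatorname{diag}(0,H))=0$. Lemma 10 gives $\sup\dim\mathcal E_c\ge n-\delta$.

If one off-diagonal entry is known, relabel the coordinates so that it is $B_{32}$. Then $\phi(X)$ does not depend on $X_{23}$. Fix $d\in(0,1)$ and consider
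$$X_\varepsilon=\operatorname{diag}\left(0,\ \begin{bmatrix}d&1/\varepsilon\\ \varepsilon(1-d)&0\end{bmatrix},\ -\varepsilon I_{n-3}\right).$$
The middle block has eigenvalues $1$ and $-(1-d)$. Thus $X_\varepsilon$ has the form required in Lemma 10, with $s_*=1-d+(n-3)\varepsilon<1$ for small $\varepsilon>0$. Moreover, $\phi(X_\varepsilon)\to(1-\kappa)d>0$ as $\varepsilon\downarrow0$. Hence $\sup\dim\mathcal E_c\ge n-d$, and we let $d\downarrow0$. The remaining assertions follow from Theorem 6. $\square$

## 7 Conclusion

We have quantified the exceptional set of the density-based design in [8] for $n\ge3$. A margin $\kappa$ guarantees codimension at least $\delta_{n-2}(\kappa)$ for trajectories confined to compact sets away from the origin. The same holds for all nonconvergent trajectories when the origin is stable and the weighted closed loop is regular at infinity. Feasible points of the SOS program show that this constant is optimal, and that one known parameter can remove the guarantee entirely.

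Some cases are not settled here. If $g$ is decaying but not regular, our bound for the whole exceptional set uses $\delta_{n-1}$, and we do not know whether it can be replaced by $\delta_{n-2}$. Without decay, we give no dimension bound for unbounded trajectories. It would also be of interest to know how fast the degrees must grow to approach the suprema in Theorem 7.
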